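\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumptions}{Assumptions}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\bE}{\overline{\mathbb E}}
\newcommand{\bP}{\overline{\mathbb P}}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathbb A}
\newcommand{\U}{\mathbb U}
\newcommand{\F}{\mathcal F}
\newcommand{\B}{\mathcal B}
\newcommand{\V}{\mathcal V}
\newcommand{\NN}{\mathcal N}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Computability of the Optimal Pay-off of Lipschitz Stochastic Differential Teams with Delayed Sharing of Noisy Observations via Hypergraph Regularity}
\author{Claude}
\date{Autonomous unpublished manuscript}
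\maketitle

\begin{abstract}
This paper reduces continuous-time nonlinear stochastic teams to finite static teams, by an algorithm and to any prescribed accuracy. The horizon is finite, the action sets are compact, and the initial state has a fourth moment. The dynamics and sensors are Lipschitz, the costs are locally Lipschitz with quadratic growth, and all are $\frac12$-H\"older in time. Every decision may enter the drift, the diffusion coefficient and every sensor. Each team member has perfect recall and receives each white noise observation channel at once, after a constant delay, or never. The sharing pattern is otherwise arbitrary.

The first consequence is that, for computable data, the globally optimal pay-off is computable, and an $\eps$-optimal decentralized strategy can be constructed. The second is an invariance principle. If the channels are replaced by counting processes of high intensity, the optimal pay-off converges to that of the white noise team, and one finite strategy is nearly optimal for both.

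The proof combines Girsanov's transformation with an adapted form of the hypergraph regularity lemma, in which time is one of the coordinates. The resulting bounds are computable but far too large for numerical use.
\end{abstract}

\section{Introduction}

Team theory studies several Decision Makers (DMs) who share one pay-off but not their information. In the static theory of Marschak and Radner \cite{MR}, no decision affects what any DM observes. If all variables take finitely many values, an optimal strategy can then be found by enumeration. Witsenhausen \cite{W88} showed that a large class of discrete-time dynamic teams becomes static after a change of measure.

Charalambous and Ahmed \cite{CA} carried this reduction to continuous time through Girsanov's theorem. Their model lets all decisions enter all observations, and they extend it to delayed sharing patterns, which go back to \cite{W71}. They also caution that the reduced problem may be of little help in computation. It has a continuum of decisions, and the DMs can signal to each other with unlimited bandwidth and in an unlimited number of rounds. A basic question left by their programme is whether the optimal pay-off can be computed at all.

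For one fully informed controller, error bounds for piecewise constant controls are known \cite{K99,JPR}. For one partially informed controller whose sensor does not depend directly on the control, Li, Tan and Tang \cite{LTT} prove convergence of discrete-time values, also for non-Gaussian noise, without a rate. For teams, Saldi, Y\"uksel and Linder \cite{SYL} study finite approximations in discrete time. The work closest to ours is that of Pradhan and Y\"uksel \cite{PY}, who prove near optimality of discrete-time approximations for classes of decentralized diffusions. Their density and continuity arguments do not say how small the time step must be.

Convergence of this kind provides upper bounds on the optimal pay-off, but no rule for stopping. The same difficulty had to be overcome to compute information complexity \cite{BS} and to decide approximate non-interactive simulation \cite{GKS}. It cannot always be overcome: the value of a game with entangled players is a limit of values of finite problems, and is not computable \cite{MIP}.

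We consider the following system, with the horizon normalized to $1$:
\begin{align}
dx(t)&=f(t,x(t),u_t)\,dt+\sigma(t,x(t),u_t)\,dW(t),\qquad x(0)=x_0, \label{state}\\
dy^c(t)&=h^c(t,x(t),u_t)\,dt+dB^c(t),\qquad y^c(0)=0,\quad c=1,\dots,k, \label{obs}\\
J(u)&=\E^u\Big\{\int_0^1\ell(t,x(t),u_t)\,dt+\varphi(x(1))\Big\}. \label{cost}
\end{align}
Here $x(t)\in\R^n$, $W$ and $B$ are independent standard Brownian motions of dimensions $m$ and $k$, and $u=(u^1,\dots,u^N)$ is chosen to minimize $J$. At time $t$, DM $i$ knows the path of $y^c$ up to time $t-d_{ic}$, where $(d_{ic})$ is any matrix with entries in $[0,\infty]$. This includes private sensors, public sensors, sensors common to overlapping groups, and delayed sharing over any network.

The main results, all under Assumptions~\ref{ass} below, are the following.

\textbf{(1)} From $\eps$ and the constant in the assumptions one can compute a sampling period which loses at most $\eps$. One can also construct a finite static team with independent noise variables whose solution is $\eps$-optimal for (\ref{state})--(\ref{cost}) (Theorem~\ref{main}).

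\textbf{(2)} For computable data, the optimal pay-off is computable (Corollary~\ref{comp}).

\textbf{(3)} If each channel is replaced by a counting process of intensity $(\nu+\sqrt\nu\,h^c)^+$, the optimal pay-off converges to that of (\ref{state})--(\ref{cost}) as $\nu\to\infty$, with a computable modulus (Corollary~\ref{inv}).

No convexity, partial nestedness or nondegeneracy of $\sigma$ is required, and no optimal strategy is assumed to exist. We know of no published result of these kinds in this generality.

One cannot prove (1) by sampling a given strategy. A DM may transmit a bit by adding $\pm s(t)$ to the drift of a channel, where $s$ is an arbitrarily fast pattern of signs. A receiver who knows $s$ learns about the bit from $\int s\,dy$, while samples of $y$ reveal almost nothing. The pattern may itself be generated from observation noise, and be known to some DMs only.

We show that every strategy is close to one built from a bounded number of binary decisions and from rapidly varying processes, which we call keys. There is one key for each set of noise sources. We then show that a deterministic clock can replace the keys, provided that the binary decisions are redesigned.

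The combinatorial ideas are borrowed. The energy increment is that of Frieze and Kannan \cite{FK}, and its two-level form comes from \cite{AFKS,Tao}. Approximation by a highly regular structure follows R\"odl and Schacht \cite{RS}, and the keys are finite analogues of the independent complements of Elek and Szegedy \cite{ES}. Splitting a noise according to a fast control underlies the martingale measures of \cite{EM}. What is added here is a decomposition which respects time and the information structure, and its use to control It\^o integrals.

Section~\ref{sec2} formulates the problem under the reference measure. Section~\ref{sec3} decomposes strategies, and Section~\ref{sec4} shows how to redesign the binary decisions. Section~\ref{sec5} proves the main results. Section~\ref{sec6} lists open problems.

\section{Dynamic Team Problem with Delayed Sharing}\label{sec2}

Vectors carry the Euclidean norm and matrices the Hilbert--Schmidt norm. The action set of DM $i$ is $\A^i$, and $h=(h^1,\dots,h^k)$.

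\begin{definition}[Admissible and Sampled Strategies]
The set $\U$ consists of the profiles $u$ in which each $u^i$ is $\A^i$-valued and predictable for the filtration
\[
\mathcal G^i_t=\sigma\{y^c(s):\ 0\le s\le t-d_{ic},\ 1\le c\le k\}.
\]
The subset $\U_M$ consists of the profiles in which each $u^i$ is constant on every interval $(\frac{l-1}M,\frac lM]$, and equals there a Borel function of the samples $y^c(l'/M)$ with $l'/M\le (l-1)/M-d_{ic}$.
\end{definition}

A progressively measurable process for the augmented filtration agrees $dt\times d\PP$-a.e.\ with a predictable one. Using predictable strategies therefore loses nothing.

\begin{assumptions}[Main assumptions]\label{ass}
There is an integer $K\ge\max(N,k,m)$ such that the following hold.
\begin{description}
\item[(A1)] Each $\A^i$ is a nonempty compact subset of $[-K,K]^K$, and $\E|x_0|^4\le K$.
\item[(A2)] Each $\phi\in\{f,\sigma,h\}$ satisfies $|\phi(t,0,a)|\le K$ and
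\[
|\phi(t,x,a)-\phi(t',x',a')|\le K|x-x'|+K(1+|x|)\big(|t-t'|^{1/2}+|a-a'|\big).
\]
\item[(A3)] Each $\phi\in\{\ell,\varphi\}$ satisfies $|\phi(t,0,a)|\le K$ and
\begin{align*}
|\phi(t,x,a)-\phi(t',x',a')|\le{}& K(1+|x|+|x'|)|x-x'|\\
&+K(1+|x|^2)\big(|t-t'|^{1/2}+|a-a'|\big).
\end{align*}
\item[(A4)] Every nonzero delay $d_{ic}$ is at least $1/K$.
\end{description}
\end{assumptions}

Every delay matrix satisfies (A4) for large $K$. A quantity is called \emph{effective} if an algorithm computes it from $K$ and the numerical parameters of the statement in which it occurs. In particular it does not depend on $n$ or on any strategy. Accuracy parameters are rational numbers in $(0,1)$.

\subsection{Team Problem Under the Reference Measure}

We treat white noise and counting observations together, using a parameter $\nu\in[1,\infty]$. Under the reference measure $\PP$, the variables $x_0,W,y^1,\dots,y^k$ are independent. If $\nu=\infty$, each $y^c$ is a standard Brownian motion. If $\nu<\infty$, then $y^c(t)=(\Pi^c(t)-\nu t)/\sqrt\nu$, where $\Pi^c$ is a Poisson process of rate $\nu$.

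For $u\in\U$, let $x$ be the strong solution of (\ref{state}), and define
\begin{align}
d\Lambda(t)&=\Lambda(t-)\sum_{c=1}^k\max\{h^c(t,x(t),u_t),-\sqrt\nu\}\,dy^c(t),\qquad\Lambda(0)=1,\nonumber\\
J_\nu(u)&=\E\Big\{\Lambda(1)\Big(\int_0^1\ell(t,x(t),u_t)\,dt+\varphi(x(1))\Big)\Big\},\qquad J_\nu^*=\inf_{u\in\U}J_\nu(u).\label{ref}
\end{align}
We check in Lemma~\ref{aug} that $\E\Lambda(1)=1$. By Girsanov's theorem, $W$ remains a Brownian motion under $d\PP^u=\Lambda(1)\,d\PP$. For $\nu=\infty$, equation (\ref{obs}) holds under $\PP^u$ and $J_\infty=J$. This is the formulation of \cite{CA}. For $\nu<\infty$, the process $\Pi^c$ has intensity $(\nu+\sqrt\nu\,h^c)^+$ under $\PP^u$ \cite{Br}.

\subsection{The Bounded Augmented System}

\begin{definition}[Noise with Small Jumps]
An \emph{$\eta$-noise} is a vector of independent scalar L\'evy processes, each with mean $0$, variance $t$ at time $t$, and jumps of size at most $\eta$.
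\end{definition}

Thus $w=(W,y)$ is a $\nu^{-1/2}$-noise under $\PP$. We give the components of $W$ the delay $\infty$ for all DMs, so that admissibility makes sense for any noise $w$ of dimension $m+k$. By the L\'evy--Khintchine formula, each component of an $\eta$-noise satisfies
\begin{equation}\label{LK}
\E e^{\mathrm i z w^c(t)}=e^{t\varrho_c(z)},\qquad |\varrho_c(z)+z^2/2|\le\eta|z|^3 .
\end{equation}

As in \cite{CA}, we absorb the likelihood into the state. Consider
\begin{equation}\label{X}
dX(t)=F(t,X(t),u_t)\,dt+G(t,X(t-),u_t)\,dw(t),\qquad I(w,u)=\E\,\Phi(X(1)),
\end{equation}
where $X(0)=(x_0,0,0)$ is independent of $(w,u)$.

\begin{lemma}[Reduction to Bounded Coefficients and Finite Actions]\label{aug}
Suppose Assumptions~\ref{ass} hold, and let $\eps$ be given. There are an effective integer $K'$, sets $\A^i_0\subseteq\A^i$ of at most $K'$ points, and functions $F,G,\Phi$ with the following properties. The functions are bounded, Lipschitz in $(X,a)$ and $\frac12$-H\"older in $t$, all with constant $K'$. Moreover,
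\[
|J_\nu(u)-I((W,y),u^\circ)|\le\eps,\qquad u\in\U,\quad K'\le\nu\le\infty,
\]
where $u^\circ$ is obtained by rounding each $u^i$ to a nearest point of $\A_0^i$.
\end{lemma}

\begin{proof}
Replace $x$ by its projection onto the ball of radius $\rho\ge1$ in $f,\sigma,h,\ell,\varphi$. Let $x_\rho,\Lambda_\rho$ be the resulting processes. The It\^o isometry shows that $\Lambda_\rho$ is a nonnegative martingale with $\E\Lambda_\rho(1)^2\le C(\rho)$. Under $\Lambda_\rho(1)\,d\PP$, the process $W$ is a Brownian motion and $x_0$ keeps its law. Hence $\E[\Lambda_\rho(1)\sup_t|x_\rho|^4]\le C$, with $C$ depending only on $K$.

The two systems coincide on the event $\{\sup_t|x|<\rho\}=\{\sup_t|x_\rho|<\rho\}$. Monotone convergence gives $\E\Lambda(1)=1$ and $\E[\Lambda(1)\sup_t|x|^4]\le C$. Since the costs grow at most quadratically, the two pay-offs differ by at most $C/\rho^2$. Fix $\rho$ to make this at most $\eps/4$, and use the truncated coefficients from now on.

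Replacing $\Lambda(1)$ by $\min(\Lambda(1),\rho')$ changes (\ref{ref}) by at most $C(\rho)/\rho'$, and we make this at most $\eps/4$. For finite $\nu\ge4\sup|h|^2$,
\[
d\log\Lambda=\sum_c\sqrt\nu\log\Big(1+\frac{h^c}{\sqrt\nu}\Big)dy^c+\sum_c\Big(\nu\log\Big(1+\frac{h^c}{\sqrt\nu}\Big)-\sqrt\nu\,h^c\Big)dt .
\]
These coefficients are within $C(\rho)/\sqrt\nu$ of $h^c$ and $-(h^c)^2/2$, which are the coefficients for $\nu=\infty$. Take
\[
X=\Big(x,\ \int h\cdot dy-\tfrac12\int|h|^2dt,\ \int\ell\,dt\Big),\qquad \Phi(X)=\min(e^{X_2},\rho')\big(X_3+\varphi(X_1)\big),
\]
where $X_3$ is clipped to $[-\sup|\ell|,\sup|\ell|]$ inside $\Phi$. This is a system of the form (\ref{X}) with bounded Lipschitz data. Its pay-off is within $3\eps/4$ of $J_\nu(u)$ for $\nu$ above an effective threshold.

Finally, by Gronwall's inequality, rounding the actions to a sufficiently fine net changes the pay-off by at most $\eps/4$. By (A1) the net can be chosen of effective size. Let $K'$ dominate all the constants.
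\end{proof}

From now on $F,G,\Phi$ are as in Lemma~\ref{aug}, and $C$ denotes constants computable from $K$ and $K'$ alone. For an integer $R$ we write $t_j=j/R$ and call $\Delta_j=(t_{j-1},t_j]$ a \emph{block}.

\begin{lemma}[Continuous Dependence]\label{stab}
Let $w$ be an $\eta$-noise. Let $u,u'$ be predictable for a filtration with respect to which $w$ has independent increments.
\begin{description}
\item[(1)] $|I(w,u)-I(w,u')|\le C\big(\E\int_0^1\one_{\{u_t\ne u_t'\}}dt\big)^{1/2}$.
\item[(2)] $|I(w,u)-\E\Phi(\widehat X_R)|\le CR^{-1/2}$, where $\widehat X_0=X(0)$ and
\begin{equation}\label{euler}
\widehat X_j=\widehat X_{j-1}+\int_{\Delta_j}F(t_{j-1},\widehat X_{j-1},u_t)\,dt+\int_{\Delta_j}G(t_{j-1},\widehat X_{j-1},u_t)\,dw(t).
\end{equation}
\item[(3)] For $\frac12\le\lambda\le1$, put $w^\lambda(t)=\lambda^{-1/2}w(\lambda t)$ and $u^\lambda_t=u_{\lambda t}$. Then $w^\lambda$ is a $2\eta$-noise and $|I(w^\lambda,u^\lambda)-I(w,u)|\le C\sqrt{1-\lambda}$. If $u$ is admissible for $w$ with delays $d_{ic}$, then $u^\lambda$ is admissible for $w^\lambda$ with delays $d_{ic}/\lambda$.
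\end{description}
\end{lemma}

\begin{proof}
Suppose that $Y(0)=X(0)$ and that $Y$ solves (\ref{X}) with additional terms $e_1dt+e_2dw$. The It\^o isometry and Gronwall's inequality give
\[
\E|X(t)-Y(t)|^2\le C\,\E\int_0^t(|e_1|^2+|e_2|^2)\,ds .
\]
For (1), let $Y$ be the solution for $u'$. For (2), let $Y$ be the natural interpolation of (\ref{euler}), which satisfies $\E|Y(t)-\widehat X_{j-1}|^2\le C/R$ on $\Delta_j$.

For (3), let $Y(s)$ be the solution for $(w^\lambda,u^\lambda)$ at time $s/\lambda$. On $[0,\lambda]$ it is driven by $(w,u)$, with coefficients $\lambda^{-1}F(s/\lambda,\cdot)$ and $\lambda^{-1/2}G(s/\lambda,\cdot)$. These are within $C\sqrt{1-\lambda}$ of $F$ and $G$. Also $\E|X(1)-X(\lambda)|^2\le C(1-\lambda)$. Lastly, the path of $w^c$ up to time $\lambda t-d_{ic}$ is determined by that of $(w^\lambda)^c$ up to time $t-d_{ic}/\lambda$.
\end{proof}

\section{Decomposition of Decentralized Strategies}\label{sec3}

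This section and the next concern $L$ independent \emph{sources}, indexed by $e\in[L]=\{1,\dots,L\}$. Source $e$ consists of a scalar noise $\beta^e$ on $[0,1]$ and an independent random variable, its \emph{seed}. We work on the canonical product space, and may append further independent variables to the seeds.

For $S\subseteq[L]$, let $\F^S_t$ be generated by the seeds of the sources in $S$ and their noises up to time $t$. An \emph{$S$-process} is a process predictable for this filtration. An $\emptyset$-process is a Borel function of time. If all sources outside $S'$ are frozen at fixed values, an $S$-process becomes an $(S\cap S')$-process. We write $\bP=dt\times\PP$ on $[0,1]\times\Omega$, and $\bE$ for its expectation.

\subsection{Two Standard Tools}

Let $z_1,\dots,z_r$ be independent random elements and $Y$ a bounded real function of them. Suppose that $|Y_l|\le1$ and that $Y_l$ does not depend on $z_l$. Applying the Cauchy--Schwarz inequality $r$ times gives the box inequality \cite{BNS,Go}
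\begin{equation}\label{box}
\Big|\E\Big[Y\prod_{l=1}^rY_l\Big]\Big|^{2^r}\le\E\prod_{\omega\in\{0,1\}^r}Y(z_1^{\omega_1},\dots,z_r^{\omega_r}),
\end{equation}
where the $z_l^0,z_l^1$ are independent copies of the $z_l$. The right side is nonnegative.

Given a random variable $v$ with finitely many values, the \emph{energy} of a $\sigma$-algebra $\B$ is $\sum_a\E\,\PP(v=a|\B)^2$. It lies in $[0,1]$. Passing to $\B'\supseteq\B$ increases it by $\sum_a\E|\PP(v=a|\B')-\PP(v=a|\B)|^2$.

\begin{lemma}[Energy Increment]\label{energy}
On any probability space, let $v$ take finitely many values, let $\B$ be a finite $\sigma$-algebra, and let $\mathfrak C$ be a family of finite $\sigma$-algebras. By joining at most $\alpha^{-2}$ members of $\mathfrak C$ to $\B$, one obtains $\B'$ such that
\[
\big|\E\big[(\one_{\{v=a\}}-\PP(v=a|\B'))\,\phi\big]\big|\le\alpha
\]
for every $a$, every $\mathcal C\in\mathfrak C$ and every $\B'\vee\mathcal C$-measurable $\phi$ with $|\phi|\le1$.
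\end{lemma}

\begin{proof}
If the inequality fails for some $\mathcal C$, then by the Cauchy--Schwarz inequality joining $\mathcal C$ raises the energy by more than $\alpha^2$. This can happen at most $\alpha^{-2}$ times.
\end{proof}

\subsection{Switches and Keys}

\begin{definition}[Tests, Switches and Keys]
Let $S\neq\emptyset$. An \emph{$S$-test} is a process
\[
\psi_t=\big(\one_{\{t>s\}}\,g\big)\prod_{e\in S}\psi^e_t ,
\]
where $s\in[0,1]$ is deterministic, $g$ is $\F^S_s$-measurable, $\psi^e$ is an $(S\setminus\{e\})$-process, and $|g|,|\psi^e|\le1$. The test is \emph{binary} if $g$ and the $\psi^e$ take values in $\{0,1\}$. In that case the factor $\one_{\{t>s\}}g$ is called a \emph{switch of level $S$}.

An \emph{$\eta$-key of level $S$ with $r$ bits} is an $S$-process $\kappa$ with values in $\{-1,1\}^r$ such that
\[
|\bE[\chi(\kappa)\,\psi]|\le\eta
\]
for every $S$-test $\psi$ and every nontrivial character $\chi$, that is, every nonempty product of coordinates.
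\end{definition}

Two observations will be used. First, a bound on the correlation of a process with all binary tests extends to all tests, at the cost of a factor $2^{L+1}$. To see this, write each factor $Y$ of the test as $\int_0^1(\one_{\{Y>z\}}-\one_{\{Y<-z\}})\,dz$. Second, such a bound remains true for tests that use new seeds on which the process does not depend, because the new seeds can be frozen. In particular, a key remains a key when the seeds are enlarged.

In the next two statements $\eta(\cdot)$ is a computable function from the positive integers to the rationals in $(0,1)$. Effective bounds may depend on it.

\begin{lemma}[Decomposition at One Level]\label{one}
Let $S\ne\emptyset$, let $v$ be an $S$-process with values in $\{1,\dots,q\}$, and let $\eps$ and $\eta(\cdot)$ be given. After enlarging the seeds, there are an effectively bounded integer $b$, at most $b$ binary $S$-tests, and an $\eta(b)$-key $\kappa$ of level $S$ with at most $b$ bits, with the following property. Outside a set of $\bP$-measure $2\eps$, $v_t$ equals a fixed function of $\kappa_t$ and of the values at time $t$ of the factors of these tests.
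\end{lemma}

\begin{proof}
\emph{Two $\sigma$-algebras.} Choose $r$ with $q2^{-r}\le\eps/2$, and put
\[
b_0=r,\qquad\alpha_l=\frac{\eta(b_l)}{q\,2^{L+2}},\qquad b_{l+1}=b_l+\lceil\alpha_l^{-2}\rceil .
\]
Work under $\bP$, and let $\mathfrak C$ consist of the $\sigma$-algebras generated by the factors of one binary $S$-test. Let $\B_0$ be trivial, and obtain $\B_{l+1}$ from $\B_l$ by Lemma~\ref{energy} with $\alpha=\alpha_l$. Then $\B_l$ is generated by the factors of at most $b_l$ tests.

For some $l<\lceil4q^3/\eps^2\rceil$, the energies of $\B_l$ and $\B_{l+1}$ differ by at most $\eps^2/(4q^3)$. Fix this $l$ and put $b=b_l$. Let $p$ and $p'$ be the conditional laws of $v$ given $\B_l$ and $\B_{l+1}$. Both are $S$-processes, and $\bE\sum_a|p_a-p'_a|\le\eps/(2q)$.

\emph{The key.} Take a large integer $n_0$. Append to the seed of each $e\in S$ a variable $\iota^e$, uniform on $[n_0]$. Let $H$ be a table indexed by $[n_0]\times[n_0]^S$, with independent entries uniform on $[0,1]$. The table is independent of everything else, and will be fixed at the end. Put
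\[
U_t=\sum_{a<v_t}p'_a(t)+p'_{v_t}(t)\,H\big(\lceil n_0t\rceil,(\iota^e)_{e\in S}\big),
\]
and let $\kappa_t$ consist of the first $r$ binary digits of $U_t$, written as signs.

\emph{Recovery of $v$.} While $H$ is random, $U$ is uniform on $[0,1]$ and independent of $\B_{l+1}$, and $v$ is the $U$-quantile of $p'$. The $U$-quantiles of $p$ and $p'$ differ with probability at most $q\,\bE\sum_a|p_a-p_a'|\le\eps/2$. Truncating $U$ to $r$ digits changes the quantile of $p$ with probability at most $q2^{-r}\le\eps/2$. By Markov's inequality, with probability at least $\frac12$ over $H$, the process $v$ equals this function of $(p,\kappa)$ outside a set of $\bP$-measure $2\eps$.

\emph{Correlation with tests.} Let $\chi$ be a nontrivial character. The average of $\chi(\kappa)$ over $H$ has the form $\phi_v(p')$, where $|\phi_a|\le1$. The digits of a uniform variable are uniform, so $\sum_ap'_a\phi_a(p')=0$. Therefore
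\[
\phi_v(p')=\sum_a(\one_{\{v=a\}}-p'_a)\,\phi_a(p').
\]
By the choice of $\B_{l+1}$ and the two observations above, the correlation of this process with any $S$-test is at most $2^{L+1}q\alpha_l=\eta(b)/2$.

Consider the remainder $Y=\chi(\kappa)-\phi_v(p')$, which satisfies $|Y|\le2$. Apply (\ref{box}) with $|S|+1$ coordinates, namely time and the sources in $S$. In a test, $g$ does not depend on time, $\psi^e$ does not depend on source $e$, and $\one_{\{t>s\}}$ can be absorbed into one $\psi^e$. Hence the right side of (\ref{box}) controls the correlation of $Y$ with all tests at once.

Average that right side over $H$. Unless the two copies of $\lceil n_0t\rceil$ or of some $\iota^e$ coincide, its factors use distinct entries of $H$, and each has mean zero. The average is therefore at most $2^{2^{L+1}}(L+1)/n_0$. For large $n_0$, with probability greater than $\frac12$ over $H$, the correlation of $Y$ with every test is at most $\eta(b)/2$ for all $\chi$. Fix a table for which this and the recovery property both hold.
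\end{proof}

\begin{theorem}[Decomposition of Strategies]\label{dec}
For each $S\subseteq[L]$, let $v^S$ be an $S$-process with at most $q$ values. Let $\eps$ and a nonincreasing $\eta(\cdot)$ be given. After enlarging the seeds, there are an effectively bounded integer $b$ and
\begin{description}
\item[(1)] a deterministic Borel function $\theta(t)$ with at most $2^b$ values,
\item[(2)] at most $b$ switches,
\item[(3)] for each $S\ne\emptyset$, an $\eta(b)$-key $\kappa^S$ of level $S$ with at most $b$ bits,
\end{description}
with the following property. Outside one set of $\bP$-measure $\eps$, each $v^S_t$ equals a fixed function of the values at time $t$ of $\theta$, of the keys, and of the switches whose levels are contained in $S$.
\end{theorem}

\begin{proof}
We prove the statement with $S$ restricted to a family $\mathcal S$ closed under taking subsets, by induction on $|\mathcal S|$. For $\mathcal S=\{\emptyset\}$, take $\theta=v^\emptyset$ and $b=q$.

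Otherwise let $S$ be maximal in $\mathcal S$. For each integer $b_1$, let $b^*(b_1)$ be the bound given by the induction hypothesis for $\mathcal S\setminus\{S\}$, with $q2^{b_1}$ values, accuracy $\eps/2$ and the function $\eta(b_1+\cdot)$. The function $b^*$ is computable. Apply Lemma~\ref{one} to $v^S$, with accuracy $\eps/4$ and the function $b_1\mapsto\eta(b_1+b^*(b_1))$. This gives an effectively bounded $b_1$, at most $b_1$ binary tests, and the key $\kappa^S$.

Keep the switches of these tests. For each $e\in S$, append their factors $\psi^e$ to $v^{S\setminus\{e\}}$. The induction hypothesis, applied to the enlarged processes, gives some $b_2\le b^*(b_1)$. Put $b=b_1+b_2$. Since $\eta$ is nonincreasing, $\kappa^S$ is an $\eta(b)$-key, and so are the other keys. Substituting the representations of the $\psi^e$ into that of $v^S$ completes the induction.
\end{proof}

\begin{remark}
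The accuracy $\eta(b)$ of the keys may be as small as we wish in terms of the size $b$ of the decomposition. This lets us absorb later constants that grow with $b$.
\end{remark}

\section{Static Reduction of the Binary Decisions}\label{sec4}

Fix $R$ blocks, and suppose that all sources are $\eta$-noises. For each $S\ne\emptyset$, let $\kappa^S$ be an $\eta$-key of level $S$. Let $\kappa^\emptyset$ be a \emph{clock}: a deterministic function with values in some $\{-1,1\}^r$ which is exactly equidistributed on every block.

The process $\kappa=(\kappa^S)_{S\subseteq[L]}$ takes values in a finite product $\Gamma$ of copies of $\{-1,1\}$. A character of $\Gamma$ factors as $\chi=\prod_S\chi_S$. Let $\mathrm{supp}\,\chi$ be the union of the sets $S$ for which $\chi_S$ is nontrivial. Define
\begin{equation}\label{xi}
\xi_{j,e,\chi}=\sqrt R\int_{\Delta_j}\chi(\kappa_t)\,d\beta^e(t),\qquad
\xi_{S,j}=\big(\xi_{j,e,\chi}:\ \{e\}\cup\mathrm{supp}\,\chi=S\big).
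\end{equation}
Each $\xi_{j,e,\chi}$ has second moment $1$, and $\xi_{S,j}$ is $\F^S_{t_j}$-measurable. We first show that $\xi_{S,j}$ behaves like a new Gaussian vector which appears at level $S$ and time $t_j$.

\subsection{Gaussian Behaviour of the Keyed Increments}

Take two independent copies of each source. A \emph{replica} of $\kappa^S$ is obtained by choosing one of the two copies for each $e\in S$. The clock has a single replica.

\begin{lemma}[Equidistribution]\label{equi}
Let $Y_t$ be a product of characters of distinct replicas, not all of the characters being trivial. Then $\E\big(\int_{\Delta_j}Y_t\,dt\big)^2\le2\eta$ for every $j$.
\end{lemma}

\begin{proof}
If only the character of the clock is nontrivial, the integral is zero. Otherwise choose, among the replicas with a nontrivial character, one whose level $S$ has the largest size. Freeze all copies of sources other than the $|S|$ copies which it uses.

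Every other replica with a nontrivial character omits at least one of these copies. It thus becomes an $(S\setminus\{e\})$-process for some $e\in S$. For fixed $s$, the variable $Y_s$ becomes $\F^S_s$-measurable. Hence $\one_{\{t>s\}}Y_s\one_{\Delta_j}(t)Y_t$ is a nontrivial character of $\kappa^S_t$ multiplied by an $S$-test. Averaging over the frozen copies gives
\[
\E\Big(\int_{\Delta_j}Y_t\,dt\Big)^2=2\int_{\Delta_j}\bE\big[\one_{\{t>s\}}Y_s\one_{\Delta_j}(t)Y_t\big]\,ds\le2\eta .\qedhere
\]
\end{proof}

Let $\NN$ denote the standard Gaussian measure. A \emph{box} is a product of intervals, possibly unbounded. We need L\'evy's continuity theorem in effective form.

\begin{lemma}[Effective Continuity Theorem]\label{levy}
Given $p$ and $\alpha$, there are effective $\Theta,\alpha'>0$ with the following property. Let $\mu$ be a measure on $\R^p$ of mass $\mu_0\le1$, with $\int|z|^2d\mu\le p$. If $|\widehat\mu(\vartheta)-\mu_0e^{-|\vartheta|^2/2}|\le\alpha'$ for $|\vartheta|\le\Theta$, then $|\mu(Q)-\mu_0\NN(Q)|\le\alpha$ for every box $Q$.
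\end{lemma}

\begin{proof}
Choose $s\in(0,1)$ with $2ps+2p\sqrt s\le\alpha/2$. Convolve $\mu$ and $\mu_0\NN$ with the centred Gaussian law of covariance $s^2$ times the identity. By Fourier inversion, the two densities differ everywhere by at most
\[
\int\big(\alpha'+2\cdot\one_{\{|\vartheta|>\Theta\}}\big)e^{-s^2|\vartheta|^2/2}\,d\vartheta .
\]
Each has mass at most $2p/\rho^2$ outside the ball of radius $\rho$. Choosing $\rho$, and then $\Theta$ and $\alpha'$, makes their $L^1$ distance at most $\alpha/2$. The added Gaussian vector has norm above $\sqrt s$ with probability at most $ps$. Moving all faces of a box by $2\sqrt s$ changes its $\NN$-measure by at most $2p\sqrt s$. Comparing $Q$ with enlarged and shrunken boxes gives the claim.
\end{proof}

\begin{lemma}[Independence from Lower Levels]\label{pure}
Given $L$, $R$, a bound on $|\Gamma|$, and $\alpha$, the following holds for all $\eta$ below an effective positive threshold. For every $S\ne\emptyset$, $j\ge1$, box $Q$, and events $A\in\F^S_{t_{j-1}}$ and $A_e\in\F^{S\setminus\{e\}}_{t_j}$,
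\[
\Big|\E\Big[\big(\one_Q(\xi_{S,j})-\NN(Q)\big)\one_A\prod_{e\in S}\one_{A_e}\Big]\Big|\le\alpha .
\]
\end{lemma}

\begin{proof}
For $\omega\in\{0,1\}^S$, let a superscript $\omega$ denote evaluation on the copies selected by $\omega$. Put $A^*=\bigcap_\omega A^\omega$ and $\Xi=(\xi_{S,j}^\omega)_\omega$. By (\ref{box}), the $2^{|S|}$-th power of the quantity to be bounded is at most
\begin{equation}\label{cube}
\E\Big[\one_{A^*}\prod_\omega\big(\one_Q(\xi^\omega_{S,j})-\NN(Q)\big)\Big].
\end{equation}
This is a linear combination, with coefficients bounded by $1$, of $2^{2^{|S|}}$ numbers $\PP(A^*,\Xi\in Q')$, where each $Q'$ is a box. It would vanish if $\Xi$ were standard Gaussian and independent of $A^*$. By Lemma~\ref{levy}, it suffices to estimate the characteristic function of $\Xi$ on $A^*$.

Let $\beta^{e,0},\beta^{e,1}$ be the two copies of $\beta^e$. For a vector $\vartheta$,
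\[
\vartheta\cdot\Xi=\sum_{e\in S}\sum_{l=0,1}\int_{\Delta_j}z^{e,l}_t\,d\beta^{e,l}(t),\qquad
z^{e,l}_t=\sqrt R\sum_{\omega:\,\omega_e=l}\ \sum_{\chi:\,\{e\}\cup\mathrm{supp}\chi=S}\vartheta_{\omega,e,\chi}\,\chi(\kappa^\omega_t).
\]
Consider two different pairs $(\omega,\chi)$ and $(\omega',\chi')$ in the sum for $z^{e,l}$. If $\omega=\omega'$, then $\chi\chi'$ is nontrivial. If $\omega\neq\omega'$, they differ at some $e'\ne e$. Then $e'\in\mathrm{supp}\,\chi$, so $\chi_{S'}$ is nontrivial for some $S'$ containing $e'$. The replicas of $\kappa^{S'}$ selected by $\omega$ and $\omega'$ are distinct, so this character is not cancelled. In both cases Lemma~\ref{equi} applies to $\chi(\kappa^\omega)\chi'(\kappa^{\omega'})$. Expanding the squares gives
\begin{equation}\label{qv}
\E\Big|\sum_{e,l}\int_{\Delta_j}(z^{e,l}_t)^2dt-|\vartheta|^2\Big|\le R\,\|\vartheta\|_1^2\sqrt{2\eta}.
\end{equation}

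The integrands $z^{e,l}$ are predictable and bounded by $\sqrt R\,\|\vartheta\|_1$, and $A^*$ is determined at time $t_{j-1}$. With $\varrho_e$ the L\'evy exponent of $\beta^e$, the exponential martingale identity gives
\[
\E\Big[\one_{A^*}\exp\Big(\mathrm i\vartheta\cdot\Xi-\sum_{e,l}\int_{\Delta_j}\varrho_e(z^{e,l}_t)\,dt\Big)\Big]=\PP(A^*).
\]
Together with (\ref{LK}) and (\ref{qv}), this yields, for $|\vartheta|\le\Theta$ and $\eta\le1$,
\[
\big|\E[\one_{A^*}e^{\mathrm i\vartheta\cdot\Xi}]-\PP(A^*)e^{-|\vartheta|^2/2}\big|\le C'\sqrt\eta ,
\]
where $C'$ is computable from $L,R,|\Gamma|,\Theta$. Lemma~\ref{levy} now makes (\ref{cube}) as small as required.
\end{proof}

\subsection{Redesign of the Decisions}

The switches are arbitrary functions of the sources at their levels. We must replace them by functions of the increments (\ref{xi}) without giving any of them access to a further source. The next lemma does this.

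Consider finitely many independent random elements. For a set $V$ of their indices, let $\F_V$ be the $\sigma$-algebra which they generate. Let $\V$ be a family of nonempty index sets, closed under nonempty intersections.

\begin{lemma}[Local Simulation]\label{local}
Given $|\V|$, $q$ and $\eps$, there is an effective $\alpha>0$ with the following property. For $V\in\V$, let $Z_V$ and $D_V$ be $\F_V$-measurable, with values in alphabets of size at most $q$, and let $\mu_V$ be a law on the alphabet of $Z_V$. Suppose that
\begin{equation}\label{hyp}
|\PP(Z_V=z,\,A)-\mu_V(z)\PP(A)|\le\alpha
\end{equation}
for all $V,z$ and all $A=\bigcap_{V'\in\V,\,V'\subsetneq V}A_{V'}$ with $A_{V'}\in\F_{V'}$. Let $\widetilde Z_V$, $V\in\V$, be independent with laws $\mu_V$. Then for every function $\Psi$ with $|\Psi|\le1$ there are variables $\widetilde D_V$, each a function of $(\widetilde Z_{V'})_{V'\subseteq V}$, such that
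\[
\E\,\Psi(\widetilde Z,\widetilde D)\le\E\,\Psi(Z,D)+\eps .
\]
\end{lemma}

\begin{proof}
We use induction on $|\V|$, the empty family being trivial. Let $V$ be maximal. Put $v=(Z_V,D_V)$, and let $v'$ list the pairs belonging to the other sets.

Let $\alpha_1=\eps q^{-2|\V|}/3$. Apply Lemma~\ref{energy} to $v$, with $\mathfrak C$ consisting of the $\sigma$-algebras generated by one event from each $\F_{V'}$, $V'\subsetneq V$. We obtain $\B$, generated by at most $b=\lceil\alpha_1^{-2}\rceil$ events from each such $\F_{V'}$, with
\begin{equation}\label{weak}
\big|\E\big[(\one_{\{v=a\}}-\PP(v=a|\B))\one_A\big]\big|\le\alpha_1
\end{equation}
for all $a$ and all $A$ as in (\ref{hyp}).

Freeze the random elements outside $V$. This affects neither $v$ nor $\B$. An event in $\F_{V'}$ becomes an event in $\F_{V\cap V'}$, and $V\cap V'\subsetneq V$ for $V'\ne V$ by maximality. Hence (\ref{weak}) also holds for $A=\{v'=a'\}$. Summing over $a,a'$, we see that $\E\Psi$ changes by at most $\eps/3$ if $v$ is replaced by a new sample from its conditional law given $\B$.

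Each of the at most $2^{b|\V|}$ atoms of $\B$ is an event of the kind in (\ref{hyp}). Therefore
\[
\E\sum_z|\PP(Z_V=z|\B)-\mu_V(z)|\le q2^{b|\V|}\alpha\le\eps/3
\]
for small $\alpha$. At a further cost of $\eps/3$, we may thus draw $\widetilde Z_V$ independently from $\mu_V$, and then draw $\widetilde D_V$ from the conditional law of $D_V$ given $Z_V=\widetilde Z_V$ and the atom of $\B$. Where this conditional law is undefined, choose it arbitrarily.

Append to each $D_{V'}$, $V'\subsetneq V$, the indicators of the generators of $\B$ taken from $\F_{V'}$. Averaging $\Psi$ over the two draws gives a function $\Psi'$, bounded by $1$, of the enlarged variables indexed by $\V\setminus\{V\}$. Apply the induction hypothesis to $\Psi'$, with alphabets of size $q2^b$ and accuracy $\eps/3$.

The simulated indicators are functions of $(\widetilde Z_{V'})_{V'\subsetneq V}$. Using them in the second draw makes $\widetilde D_V$ a function of $(\widetilde Z_{V'})_{V'\subseteq V}$ and of one independent uniform variable. Fix that variable at a value which does not increase the expectation of $\Psi$.
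\end{proof}

\section{Reduction of the Dynamic Team to a Finite Static Team}\label{sec5}

A \emph{quantizer} $[\,\cdot\,]$ partitions $\R$ into finitely many intervals and maps each interval to one of its points. It acts on vectors coordinatewise. We use the following observation twice.

\begin{remark}[Quantization]\label{quant}
Let $\Psi(z,a)$ be bounded by $K'$. Suppose that on each cube $[-\rho,\rho]^p$ it is Lipschitz in $z$, uniformly in $a$, with a constant effective in $\rho$. Then there is an effective quantizer such that
\[
\E\sup_a|\Psi(\zeta,a)-\Psi([\zeta],a)|\le\eps
\]
for every random vector $\zeta$ whose coordinates have second moment $1$. Indeed, $\zeta$ leaves the cube with probability at most $p/\rho^2$, and $[-\rho,\rho]$ can be partitioned finely.
\end{remark}

\begin{theorem}[Realization by Sampled Strategies]\label{core}
Consider the system of Lemma~\ref{aug}, with delays satisfying (A4). From $K,K',\eps$ one can compute $M_0$ and $\eta_0>0$ with the following property. Let $w$ be an $\eta_0$-noise, let $u$ be admissible for $w$ with $u^i\in\A^i_0$, and let $M\ge M_0$. Then there is $\widetilde u\in\U_M$ for a standard Brownian motion $\widetilde w$, with $\widetilde u^i\in\A^i_0$, such that
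\[
I(\widetilde w,\widetilde u)\le I(w,u)+\eps .
\]
\end{theorem}

\begin{proof}
Let $\delta\in(0,\frac12)$ be rational. We obtain the error $C\sqrt\delta$, which suffices because $C$ depends only on $K$ and $K'$.

\emph{Step 1: removal of the delays.} Put $\lambda=1-\delta$. By Lemma~\ref{stab}(3), at a cost of $C\sqrt\delta$ we may assume that $w$ is a $2\eta_0$-noise and that $u$ is admissible with delays $d_{ic}/\lambda$.

Divide $[0,1]$ into $P=\lceil2K/\delta\rceil$ equal \emph{periods}, and put $n_{ic}=\lfloor Pd_{ic}/\lambda\rfloor$. By (A4),
\begin{equation}\label{slack}
(n_{ic}-1)/P\ge d_{ic}\qquad\text{whenever }0<d_{ic}<\infty .
\end{equation}
For every component $c$ of $w$ and every period $p$, introduce an independent source $\beta^{(c,p)}$ on $[0,1]$ with the law of $w^c$. Realize $w$ by $dw^c=d\beta^{(c,p)}$ during period $p$. There are $L=(m+k)P$ sources. Put
\[
S(i,p)=\{(c,p'):\ p'\le p-n_{ic}\}.
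\]
For $t$ in period $p$ we have $t-d_{ic}/\lambda\le(p-n_{ic})/P$. Hence the restriction of $u^i$ to this period, extended by a constant, is an $S(i,p)$-process. Let $v^S$ list these restrictions over all $(i,p)$ with $S(i,p)=S$. It has at most $(K')^{NP}$ values.

\emph{Step 2: decomposition.} Apply Theorem~\ref{dec} with accuracy $\delta$ and a function $\eta(\cdot)$ specified in Step 4. Let $b$ be the resulting integer, and let $R$ be the least multiple of $P$ with $R\ge b/\delta$.

Postpone the time $s$ of each switch to the first grid point $t_l\ge s$. This affects a set of times of measure at most $b/R\le\delta$. Let $D_{S,l}$ list the bits $g$ of the switches of level $S$ postponed to $t_l$. It is $\F^S_{t_l}$-measurable and has at most $2^b$ values.

Let $r$ be least with $2^{b-r}\le\delta$. Partition each block into $2^r$ Borel sets of equal measure so that $\theta$ is constant on all but at most $2^b$ of them. Their labels define a clock $\kappa^\emptyset$. Outside a set of times of measure $\delta$, $\theta$ is a function of the block and the clock.

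With $\kappa$ and $\Gamma$ as in Section~\ref{sec4}, we obtain a process
\begin{equation}\label{normal}
u'_t=\pi_j(D,\kappa_t),\qquad t\in\Delta_j,
\end{equation}
with $\bP(u\ne u')\le3\delta$. Here $\pi^i_j$ takes values in $\A^i_0$. If block $j$ lies in period $p$, then $\pi^i_j$ depends on $D$ only through the $D_{S,l}$ with $S\subseteq S(i,p)$ and $l<j$. By Lemma~\ref{stab}(1), $|I(w,u)-I(w,u')|\le C\sqrt\delta$.

\emph{Step 3: a finite-dimensional pay-off.} For $\gamma\in\Gamma$ we have
\[
\one_{\{\kappa_t=\gamma\}}=|\Gamma|^{-1}\sum_\chi\chi(\gamma)\chi(\kappa_t).
\]
Thus $\int_{\Delta_j}\one_{\{\kappa_t=\gamma\}}d\beta^e$ is a fixed linear function of the vector $\xi$ in (\ref{xi}). By Lemma~\ref{equi}, the occupation time $\tau_{j,\gamma}=\int_{\Delta_j}\one_{\{\kappa_t=\gamma\}}dt$ is within $\sqrt{2\eta(b)}$ of $1/(R|\Gamma|)$ in $L^2$.

For the process (\ref{normal}), the scheme (\ref{euler}) is a function of $(X(0),\tau,\xi,D)$. By induction on $j$, it is Lipschitz in $(\tau,\xi)$ on cubes, with effective constants independent of $X(0)$ and $D$. Let $\Psi(\xi,D)$ be the value of $\Phi(\widehat X_R)$ when every $\tau_{j,\gamma}$ is set to $1/(R|\Gamma|)$, averaged over $X(0)$.

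Choose a quantizer for $\Psi$ by Remark~\ref{quant}, with accuracy $\delta$. The same truncation to a cube shows that replacing the $\tau_{j,\gamma}$ costs at most $\delta$ when $\eta(b)$ is small. With Lemma~\ref{stab}(2), this gives
\begin{equation}\label{fin}
|I(w,u')-\E\,\Psi([\xi],D)|\le C\sqrt\delta .
\end{equation}

\emph{Step 4: redesign.} Split source $e$ into independent elements indexed by $(e,j)$, namely its seed for $j=0$ and its increments on $\Delta_j$ for $j\ge1$. The index set $S\times\{0,\dots,j\}$ generates $\F^S_{t_j}$. These sets, for $S\neq\emptyset$, form a family $\V$ closed under nonempty intersections.

Put $Z_{S,j}=[\xi_{S,j}]$ for $j\ge1$, and let $\mu_{S,j}$ be the law of a quantized standard Gaussian vector of the same dimension. Let $Z_{S,0}$ be constant. A member of $\V$ strictly contained in $S\times\{0,\dots,j\}$ either ends before $j$ or omits a source of $S$. Hence Lemma~\ref{pure} implies (\ref{hyp}), provided that $\eta(b)$ is small and the sources are $\eta(b)$-noises.

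Apply Lemma~\ref{local} to $\Psi/K'$ with accuracy $\delta/K'$. It gives functions $\widetilde D_{S,j}$ of $(\widetilde Z_{S',j'})_{S'\subseteq S,\,j'\le j}$, where $\widetilde Z$ is a quantized standard Gaussian vector, such that
\begin{equation}\label{red}
\E\,\Psi(\widetilde Z,\widetilde D)\le\E\,\Psi([\xi],D)+\delta .
\end{equation}

The numbers $R$, $|\Gamma|$, $|\V|$ and all alphabet sizes have bounds computable from $b,K,K',\delta$. So the smallness required of $\eta(b)$ in Steps 3 and 4 is computable from these parameters alone. We define $\eta(\cdot)$ in advance as a nonincreasing function meeting these requirements. Theorem~\ref{dec} then gives an effective bound $b^*$ on $b$, and we put $\eta_0=\eta(b^*)/2$.

\emph{Step 5: implementation.} Take independent Brownian sources $\widetilde\beta^{(c,p)}$, and build $\widetilde w$ from them as in Step 1. Divide each block into $|\Gamma|$ equal intervals, and let the deterministic function $\widetilde\kappa_t$ run through $\Gamma$ on them. Define $\widetilde\xi$ by (\ref{xi}) from $\widetilde\kappa$ and $\widetilde\beta$. By orthogonality of characters, $\widetilde\xi$ is exactly standard Gaussian. Put
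\[
\widetilde Z=[\widetilde\xi],\qquad\widetilde u_t=\pi_j(\widetilde D,\widetilde\kappa_t),\quad t\in\Delta_j .
\]
This process is predictable, and the occupation times of $\widetilde\kappa$ are exactly $1/(R|\Gamma|)$. So (\ref{fin}) also holds for $\widetilde w,\widetilde u,\widetilde\xi,\widetilde D$. With (\ref{red}) we obtain $I(\widetilde w,\widetilde u)\le I(w,u)+C\sqrt\delta$.

It remains to check the information structure. Every coordinate of $\widetilde\xi_{S,j}$ is the integral of a deterministic step function against one source in $S$. Hence, in block $j$ of period $p$, DM $i$ uses only increments of the sources in $S(i,p)$ up to time $t_{j-1}$, on the grid of mesh $1/M_1$, where $M_1=R|\Gamma|$.

The increments of $\widetilde\beta^{(c,p')}$ outside period $p'$ are independent of $\widetilde w$. Fix them at values which do not increase the pay-off. DM $i$ then uses only samples of $\widetilde w^c$ up to time $t_{j-1}$, and none if $d_{ic}=\infty$. If $0<d_{ic}<\infty$, by (\ref{slack}) it uses them only up to time
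\[
(p-n_{ic})/P\le(p-1)/P-d_{ic}\le t_{j-1}-d_{ic}.
\]
Thus $\widetilde u\in\U_{M_1}$, and $M_1$ has an effective bound $M_1^*$.

Finally let $M\ge M_0=\lceil M_1^*/\delta\rceil$. Apply Lemma~\ref{stab}(3) with the factor $M/(M_1\lceil M/M_1\rceil)$, which lies in $[1-\delta,1]$. This maps the grid of mesh $1/M_1$ into that of mesh $1/M$, and shortens no delay. It yields a strategy in $\U_M$ at a further cost of $C\sqrt\delta$.
\end{proof}

\begin{definition}[Finite Static Team]\label{static}
Fix $M$, a quantizer, and finite sets $\A^i_0\subseteq\A^i$. For each component $c$ of $(W,y)$ and $1\le l\le M$, let $Z^c_l$ be an independent quantized standard Gaussian variable. Decision $(i,l)$ selects $a^i_l\in\A^i_0$ as a function of the $Z^c_{l'}$ with $l'/M\le(l-1)/M-d_{ic}$. The pay-off is $\E\Psi(Z,a)$, for a given table $\Psi$.

A strategy of this team \emph{induces} a strategy in $\U_M$. One substitutes $[\zeta^c_l]$ for $Z^c_l$, where
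\[
\zeta^c_l=\sqrt M\,\big(w^c(l/M)-w^c((l-1)/M)\big),\qquad w=(W,y),
\]
and applies the action $a^i_l$ on $(\frac{l-1}M,\frac lM]$.
\end{definition}

\begin{theorem}[Effective Finite Static Reduction]\label{main}
From $K$ and $\eps$ one can compute integers $M_0,\nu_0,q$ and a quantizer such that the following hold for every team satisfying Assumptions~\ref{ass}.
\begin{description}
\item[(1)] For every $M\ge M_0$, \ $\inf_{u\in\U_M}J_\infty(u)\le J^*_\infty+\eps$.
\item[(2)] There is a finite static team with $M_0$ stages, this quantizer, and $|\A^i_0|\le q$, whose optimal pay-off $J^{\rm st}$ satisfies
\[
|J^*_\nu-J^{\rm st}|\le\eps,\qquad\nu_0\le\nu\le\infty .
\]
Every optimal strategy of it induces a strategy $u^*$ with $J_\nu(u^*)\le J^*_\nu+\eps$ for all these $\nu$.
\end{description}
\end{theorem}

\begin{proof}
Put $\delta=\eps/8$, and apply Lemma~\ref{aug} and Theorem~\ref{core} with accuracy $\delta$. Let $\nu\ge\max(K',\eta_0^{-2})$, $u\in\U$ and $M\ge M_0$. We obtain $\widetilde u\in\U_M$, with values in the sets $\A^i_0$, such that
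\begin{equation}\label{low}
I(\widetilde w,\widetilde u)\le J_\nu(u)+2\delta .
\end{equation}
Since $J_\infty(\widetilde u)\le I(\widetilde w,\widetilde u)+\delta$, this proves (1).

For (2), increase $M_0$ so that the error in Lemma~\ref{stab}(2) is at most $\delta$ for $R=M_0$. For a strategy in $\U_{M_0}$, the scheme (\ref{euler}) is a function of $X(0)$, the increments $\zeta$ and the actions $a$. Let $\Psi(\zeta,a)$ be the average of $\Phi(\widehat X_R)$ over $X(0)$. Choose the quantizer by Remark~\ref{quant}, with accuracy $\delta$. This defines the finite static team. For every noise $w$ and every $u\in\U_{M_0}$,
\begin{equation}\label{tab}
|I(w,u)-\E\Psi([\zeta],a)|\le2\delta .
\end{equation}

For Brownian noise, each $\zeta^c_l$ can be realized as a function of $Z^c_l=[\zeta^c_l]$ and an independent uniform variable. Fixing these uniform variables turns $\widetilde u$ into a strategy of the finite team. Hence (\ref{low}) and (\ref{tab}) give
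\[
J^{\rm st}\le J^*_\nu+4\delta .
\]

Conversely, by (\ref{LK}) and Lemma~\ref{levy}, the law of $[\zeta]$ is within $\delta/K'$ of the law of $Z$ in $\ell^1$ distance when $\nu$ exceeds an effective threshold. Lemma~\ref{aug} and (\ref{tab}) then give
\[
J^*_\nu\le J_\nu(u^*)\le J^{\rm st}+4\delta .
\]
The last two displays prove (2).
\end{proof}

We say that the data are \emph{computable} if $K$ is given, the delays are rational or infinite, and algorithms provide the following to any accuracy: the values of $f,\sigma,h,\ell,\varphi$; finite nets of computable points of each $\A^i$; and finitely supported rational approximations of the law of $x_0$ in the $1$-Wasserstein distance.

\begin{corollary}[Computability of Team Optimality]\label{comp}
There is an algorithm which, given $\eps$ and computable data satisfying Assumptions~\ref{ass}, returns a rational number within $\eps$ of $\inf_{u\in\U}J(u)$. It also returns a finite table describing an $\eps$-optimal strategy.
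\end{corollary}

\begin{proof}
Carry out the construction in Theorem~\ref{main} with accuracy $\eps/2$, using the given nets and increasing $K'$ to bound their sizes. Each entry of $\Psi$ is the integral, against the law of $x_0$, of an explicit bounded function with a known Lipschitz constant. So the entries and the probabilities of the quantizer cells are computable. Enumerate the strategies of the finite team and evaluate each to accuracy $\eps/8$. The least computed value is within $\eps$ of $J^*_\infty$. The corresponding strategy is $\eps/4$-optimal for the finite team. This adds at most $\eps/4$ to the last display in the proof of Theorem~\ref{main}.
\end{proof}

\begin{corollary}[Invariance Principle]\label{inv}
Under Assumptions~\ref{ass}, $J^*_\nu\to J^*_\infty$ as $\nu\to\infty$. The convergence is uniform over all teams with the same $K$, with a computable modulus.
\end{corollary}

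\begin{proof}
By Theorem~\ref{main}(2), $|J^*_\nu-J^*_\infty|\le2\eps$ for $\nu\ge\nu_0$.
\end{proof}

\begin{remark}[Implementation]
The strategy of Corollary~\ref{comp} reads finitely many quantized samples and holds its actions between sampling times. Under it, (\ref{state})--(\ref{obs}) has a unique strong solution, obtained interval by interval. Its guarantee holds against all strategies of the weak formulation, including those for which the closed loop has no strong solution.
\end{remark}

\section{Conclusions and Future Work}\label{sec6}

Girsanov's transformation turns a stochastic differential team into a static team with infinitely many decisions. Under Assumptions~\ref{ass}, and for every pattern of constant sharing delays, we have shown that a computably bounded number of finite decisions comes within $\eps$ of the optimum. Unlimited bandwidth, unlimited interaction and partially shared noise therefore do not make the optimal pay-off uncomputable. The same finite team also solves the problem with counting observations of high intensity, to the same accuracy.

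The following questions are not settled here.

\begin{description}
\item[(F1)] The bound $M_0$ comes from nested regularity arguments and is enormous. We do not know whether a bound polynomial in $1/\eps$ holds for all sharing patterns.
\item[(F2)] The memoryless information structures mentioned in \cite{CA}, in which a DM knows only a few current or delayed values of the observations, are not covered. Step 5 in the proof of Theorem~\ref{core} uses recall.
\item[(F3)] Compactness of the action sets is essential to Lemma~\ref{aug}. Linear systems with quadratic costs are covered when the actions are bounded, but not when they are only penalized.
\end{description}

\end{document}
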